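# The Penalty Map and Primal Convergence of Subgradient Methods With and Without Deflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgradient method applied to an augmented Lagrangian dual can converge to a dual solution and still miss every primal solution. Burachik, Iusem and Melo proved that the residuals of the deflected subgradient method vanish exactly when the dual function is differentiable at the limit. They assumed that the augmenting function dominates the norm and that the deflection is bounded away from zero. We replace both assumptions by an angle condition on the subgradients of the penalty map, for infinite runs converging strongly to a dual solution whose multiplier is interior to the domain of that map. We also bound the limiting residual from both sides. For the sharp Lagrangian in finite dimensions, the condition and the lower bound are optimal for every penalty map. When the augmenting function dominates the norm, the equivalence holds with no deflection at all, except possibly at certain minimizers of the penalty map. Finally, for a class of augmenting functions that includes the sharp and quadratic ones, we show that differentiability at a dual solution interior to the dual domain is equivalent to the vanishing of the residuals along all runs with that limit. No angle condition is needed for this result.

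**Keywords:** Augmented Lagrangians, Exact penalty, Subgradient methods, Primal convergence, Nonconvex optimization.

**AMS Subject Classification:** 49M29; 90C26; 65K10.

## 1. Introduction

Augmented Lagrangians associate with a nonconvex problem a concave dual problem that has the same optimal value [15, Chapter 11]. The dual variables are a multiplier $y$ and a penalty parameter $c$. Evaluating the dual function $q$ at $(y_k,c_k)$ produces a primal point $x_k$ and a residual $z_k$. The deflected subgradient method (DSG), which goes back to Gasimov [11], then sets

$$y_{k+1}=y_k-s_kz_k,\qquad c_{k+1}=c_k+\rho_ks_k\sigma(z_k), \tag{1}$$

where $\sigma$ is the augmenting function. The number $\rho_k-1$ is the *deflection*, and $\rho_k\equiv1$ gives the classical subgradient method. The points $x_k$ need not accumulate at a primal solution, even when the dual iterates converge to a dual solution [3].

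Burachik and Kaya [7] and Burachik [2] related primal convergence, in finite dimensions, to the differentiability of $q$ at the dual limit $(\bar y,\bar c)$. The work closest to ours is that of Burachik, Iusem and Melo [6]. They introduced the *penalty map* $E$, whose epigraph is the dual solution set. For bounded DSG sequences converging strongly to a dual solution in $\operatorname{int}(\operatorname{dom}q)$, they proved the equivalence of

(i) the convergence of $\sigma(z_k)$ to zero,

(ii) the differentiability of $q$ at $(\bar y,\bar c)$, and

(iii) the strong exactness of $E$ at $\bar y$.

For equality constraints, these properties are also equivalent to primal convergence [6, Corollary 5.3 and Theorem 6.1]. The proof that (i) implies (iii) depends on two assumptions: $\sigma\ge\|\cdot\|$ and $\inf_k\rho_k>1$. The first excludes the quadratic Lagrangian, and the second excludes the classical subgradient method.

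Other works give sufficient conditions for primal convergence, either through stepsize rules [4, 5, 8] or through a general theorem that takes vanishing infeasibility as a hypothesis [10]. Dolgopolik [9] extended the penalty map to other augmented Lagrangians, and Peng et al. [12] described the dual solution set of the sharp Lagrangian. To our knowledge, the range of validity of the equivalence of (i)–(iii) for the iteration (1) has not been determined. We obtain three results on this question.

First, consider an infinite run converging strongly to a dual solution with $\bar y\in\operatorname{int}(\operatorname{dom}E)$, and let $0<\rho\le\liminf_k\rho_k$. We show that (i)–(iii) are equivalent whenever

$$\rho+\langle u,v\rangle>0\quad\text{for all }u,v\in\partial E(\bar y),$$

and we estimate the limiting residual from both sides (Theorem 4.1). The assumptions of [6] imply this condition. If $\sigma\ge\|\cdot\|$, it also holds for $\rho=1$, except at certain minimizers of $E$ (Corollary 4.3).

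Second, for the Euclidean sharp Lagrangian in finite dimensions, the condition and our lower bound are optimal for *every* penalty map (Theorem 4.4). Thus the condition is necessary and sufficient for the equivalence to hold for all problems that share that map.

Third, we prove a version with no angle condition, valid for every $\rho>0$. Each dual solution in $\operatorname{int}(\operatorname{dom}q)$ at which $q$ is not differentiable is the limit of a run with Polyak stepsizes whose residuals stay away from zero (Theorem 5.2). This requires a semicontinuity property of $\sigma$, which always holds in finite dimensions, and holds for the sharp and quadratic Lagrangians in Hilbert spaces. It leads to a criterion for primal convergence that does not involve the unknown dual limit (Theorem 6.2).

Section 2 fixes the setting, and Section 3 relates the dual function to the subgradients of $E$. Section 4 treats a single run, including rates of convergence. Section 5 treats all runs with a given limit. Section 6 applies the results to constrained problems.

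## 2. Preliminaries

Let $X$ be a reflexive Banach space and $H$ a real Hilbert space. The primal problem is to minimize a proper function $\varphi$ over $X$. As in [6], we assume throughout that:

- $f:X\times H\to\mathbb R\cup\{+\infty\}$ is weakly lower semicontinuous (w-lsc), and $f(\cdot,0)=\varphi$.
- $f$ is weakly level-compact: for all $\bar z\in H$ and $\beta\in\mathbb R$, there is a weak neighborhood $V$ of $\bar z$ such that the sets $\{x:f(x,z)\le\beta\}$, $z\in V$, lie in one weakly compact set.
- $\sigma:H\to[0,+\infty]$ is w-lsc, $\sigma(0)=0$, and $\inf_{\|z\|\ge t}\sigma(z)>0$ for every $t>0$.

Then $M:=\inf\varphi$ is finite and the primal solution set $P_*$ is nonempty. Also, $\sigma(z_n)\to0$ implies $z_n\to0$. The condition

$$(\mathbf A_0)\qquad \sigma(z)\ge\|z\|\quad\text{for all }z\in H$$

is used only where stated. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

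Let $\Omega:=\{(x,z):f(x,z)+\sigma(z)<\infty\}$. For $p=(y,c)\in H\times\mathbb R_+$, define

$$\Phi_p(x,z):=f(x,z)-\langle y,z\rangle+c\sigma(z),\qquad q(p):=\inf_\Omega\Phi_p,\qquad A(p):=\operatorname{argmin}_\Omega\Phi_p.$$

The projections of $A(p)$ onto $X$ and $H$ are $P_X(p)$ and $P_H(p)$. We always write $p_k=(y_k,c_k)$, $\bar p=(\bar y,\bar c)$, and so on. On $\Omega$ we have

$$\Phi_{p'}(x,z)=\Phi_p(x,z)-\langle y'-y,z\rangle+(c'-c)\sigma(z). \tag{2}$$

The gap $G:=M-q$ is nonnegative, convex, lower semicontinuous and nonincreasing in $c$. We set $D_*:=\{p:G(p)=0\}$. When nonempty, this is the dual solution set. For $p\in D_*$, we have $(x,0)\in A(p)$ if and only if $x\in P_*$.

**Definition 2.1:** A *run* is an infinite sequence $\{(p_k,x_k,z_k)\}$ such that $(x_k,z_k)\in A(p_k)$, $z_k\ne0$, and (1) holds with $s_k,\rho_k>0$. It *converges to* $\bar p$ if $p_k\to\bar p$. It has *primal convergence* if $\{x_k\}$ is bounded and all its weak subsequential limits lie in $P_*$.

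If $z_k=0$, the method stops at a primal-dual solution, so only runs need to be studied. Along a run, $\{c_k\}$ is strictly increasing, and (2) gives

$$G(p_k)\le\langle y_k-y^*,z_k\rangle+(c^*-c_k)\sigma(z_k)\qquad\text{for all }p^*\in D_*. \tag{3}$$

The next lemma adapts the compactness arguments of [6, Lemma 3.5, Proposition 4.2 and Corollary 5.3].

**Lemma 2.2:**

(a) *If $\{z_n\}$ is bounded and $\{f(x_n,z_n)\}$ is bounded above, then $\{(x_n,z_n)\}$ has a weakly convergent subsequence.*

(b) *Let $p_n\to\bar p\in D_*$ with $\bar c>0$. Let $(x_n,z_n)\in\Omega$ converge weakly to $(x,z)$, with $\limsup_n\Phi_{p_n}(x_n,z_n)\le M$. Then $(x,z)\in A(\bar p)$ and $\sigma(z_n)\to\sigma(z)$.*

(c) *Let $\bar p\in\operatorname{int}(\operatorname{dom}q)$. There are $R>0$ and a closed ball $U$ centered at $\bar p$ such that $q$ is continuous on $U$ and, for all $p\in U$,*

$$\{\Phi_p\le M+1\}\subset\Omega_R:=\{(x,z)\in\Omega:\|z\|\le R,\ \sigma(z)\le R\}.$$

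*Proof:* (a) Extract a weakly convergent subsequence of $\{z_n\}$ and apply weak level-compactness at its limit.

(b) Since $\langle y_n,z_n\rangle\to\langle\bar y,z\rangle$, weak lower semicontinuity gives

$$\bar c\sigma(z)\le\bar c\liminf_n\sigma(z_n)\le\bar c\limsup_n\sigma(z_n)\le M-f(x,z)+\langle\bar y,z\rangle.$$

Thus $(x,z)\in\Omega$. The last term is at most $\bar c\sigma(z)$, because $\Phi_{\bar p}\ge M$. So equality holds throughout.

(c) The lower semicontinuous convex function $G$ is continuous on the interior of its domain. Choose $r>0$ and $B$ so that the closed ball of radius $2r$ about $\bar p$ lies in that interior and $G\le B$ on it. Let $U$ have radius $r$. If $p\in U$ and $\Phi_p(x,z)\le M+1$, then (2) gives

$$B\ge G(p+e)\ge-1+\langle e,(z,-\sigma(z))\rangle\qquad\text{whenever }\|e\|\le r.$$

Hence we may take $R=(B+1)/r$. □

## 3. The Penalty Map

### 3.1. Exactness and differentiability

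The penalty map is $E(y):=\inf\{c\ge0:(y,c)\in D_*\}$. Directly from the definitions,

$$E(y)=\max\Big\{0,\ \sup_{(x,z)\in\Omega,\ z\neq0}\frac{\langle y,z\rangle-f(x,z)+M}{\sigma(z)}\Big\}. \tag{4}$$

Thus $E$ is convex and lower semicontinuous, and $D_*=\operatorname{epi}E$. If $(A_0)$ holds and $D_*\neq\emptyset$, then $E$ is finite and 1-Lipschitz. Following [6], $E$ is *exact* at $y\in\operatorname{dom}E$ if $P_X(y,E(y))=P_*$, and *strongly exact* at $y$ if $P_H(y,E(y))=\{0\}$. Strong exactness implies exactness.

For a given $\bar p\in D_*$ with $\bar c>0$, set

$$\omega(t):=G(\bar y,\bar c-t)\quad(0\le t\le\bar c),\qquad \Delta:=\lim_{t\downarrow0}\frac{\omega(t)}t\in[0,+\infty].$$

The limit exists because $\omega$ is convex and $\omega(0)=0$. The next result shows that $\Delta$ measures the failure of strong exactness. Its part (c) is [6, Theorem 3.6] without $(A_0)$.

**Proposition 3.1:** *Let $\bar p\in D_*\cap\operatorname{int}(\operatorname{dom}q)$.*

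(a) *Let $p_n\to\bar p$ and $(x_n,z_n)\in\Omega$, with $\limsup_n\Phi_{p_n}(x_n,z_n)\le M$. Every subsequence has a further subsequence along which $(x_n,z_n)\rightharpoonup(x,z)\in A(\bar p)$ and $\sigma(z_n)\to\sigma(z)$. Moreover, $\limsup_n\sigma(z_n)\le\Delta$.*

(b) $\Delta=\max\{\sigma(z):z\in P_H(\bar p)\}$.

(c) *Fréchet and Gâteaux differentiability of $q$ at $\bar p$ are both equivalent to $\Delta=0$, that is, to $P_H(\bar p)=\{0\}$.*

*Proof:* If $z\in P_H(\bar p)$, then $\omega(t)\ge t\sigma(z)$ by (2), so $\sigma(z)\le\Delta$. In (a), Lemma 2.2(c) bounds $\{z_n\}$, and hence bounds $\{f(x_n,z_n)\}$ from above. Parts (a) and (b) of that lemma now give (a).

Given $p_n\to\bar p$ with $p_n\neq\bar p$, choose $(x_n,z_n)$ with $\Phi_{p_n}(x_n,z_n)\le q(p_n)+\|p_n-\bar p\|^2$. Then (a) applies, and (2) gives

$$0\le G(p_n)\le\langle y_n-\bar y,z_n\rangle+(\bar c-c_n)\sigma(z_n)+\|p_n-\bar p\|^2.$$

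For $p_n=(\bar y,\bar c-1/n)$, this yields $\Delta\le\liminf_n\sigma(z_n)$, and (b) follows from (a).

If $\Delta=0$, then $\sigma(z_n)\to0$ and $z_n\to0$ for every choice of $\{p_n\}$. Hence $G(p_n)=o(\|p_n-\bar p\|)$, which is Fréchet differentiability. Conversely, a Gâteaux derivative at the interior maximizer $\bar p$ must vanish, so $\Delta=0$. □

From now on, "differentiable" means finite near the point and Fréchet differentiable there.

### 3.2. Cuts and subgradients of $E$

Call $(x,z)\in\Omega$ a *cut at $p$* if $z\ne0$ and $\Phi_p(x,z)\le M$. Its *slope* is $z/\sigma(z)$. Along a run, $(x_k,z_k)$ is a cut at $p_k$. If $G(p)>0$, then $G(p)$ is the supremum of $M-\Phi_p$ over the cuts at $p$.

A cut at $(y,c)$ with slope $u$ satisfies

$$E(y')\ge c+\langle u,y'-y\rangle\qquad\text{for all }y'\in H. \tag{5}$$

Indeed, if $E(y')<\infty$, apply (2) with $p'=(y',E(y'))$ and use $\Phi_{p'}(x,z)\ge M\ge\Phi_p(x,z)$.

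For the rest of this section, let $\bar y\in\operatorname{int}(\operatorname{dom}E)$ and $\bar c=E(\bar y)>0$. Then $E$ is Lipschitz near $\bar y$, and $\partial E(\bar y)$ is nonempty and weakly compact. Let $L$ be the infimum of the Lipschitz constants of $E$ on neighborhoods of $\bar y$, and let

$$m:=\inf\{\langle u,v\rangle:u,v\in\partial E(\bar y)\}\in[-L^2,L^2].$$

We write $\partial_\varepsilon E$ for the $\varepsilon$-subdifferential.

**Lemma 3.2:** *Let $\Lambda>L$ and $\varepsilon>0$. For all $p$ near $\bar p$, the slope $u$ of every cut at $p$ satisfies $\|u\|\le\Lambda$ and $u\in\partial_\varepsilon E(\bar y)$. Consequently, slopes of cuts at points $p_n\to\bar p$ form a bounded sequence whose weak subsequential limits lie in $\partial E(\bar y)$.*

*Proof:* Choose $\Lambda_0\in(L,\Lambda)$ and $r>0$ such that $E$ is $\Lambda_0$-Lipschitz on the closed ball of radius $2r$ about $\bar y$. If $\|y-\bar y\|\le r$, then (5) with $y'=y+ru/\|u\|$ gives

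$$r\|u\|\le\bar c-c+\Lambda_0(r+\|y-\bar y\|).$$

So $\|u\|\le\Lambda$ for $p$ near $\bar p$. By (5) again, $u\in\partial_\varepsilon E(\bar y)$ once $|\bar c-c|+\Lambda\|y-\bar y\|\le\varepsilon$. Finally, the sets $\partial_\varepsilon E(\bar y)$ are weakly closed, and their intersection is $\partial E(\bar y)$. □

**Lemma 3.3:**

(a) *Let $\Lambda>L$. For all $p$ near $\bar p$,*

$$G(p)\le\omega\big((\bar c-c+\Lambda\|y-\bar y\|)_+\big).$$

*In particular, $\Delta<\infty$ implies $\bar p\in\operatorname{int}(\operatorname{dom}q)$.*

(b) *There is $v\in\partial E(\bar y)$ such that*

$$G(p)\ge\Delta\,(\bar c-c+\langle v,y-\bar y\rangle)$$

*whenever the expression in parentheses is positive. This includes the case $\Delta=\infty$.*

*Proof:* (a) We may assume $G(p)>0$. Put $t=(\bar c-c+\Lambda\|y-\bar y\|)_+$. By (2) and Lemma 3.2, each cut at $p$ satisfies

$$M-\Phi_p(x,z)\le M-\Phi_{\bar p}(x,z)+t\sigma(z)\le\omega(t).$$

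Take the supremum over these cuts.

(b) Let $t_n\downarrow0$ and $p_n=(\bar y,\bar c-t_n)$. Since $\bar c=E(\bar y)$, we have $\omega(t_n)>0$. Choose real numbers $\delta_n\to\Delta$ with $0\le\delta_n<\omega(t_n)/t_n$. Then choose $(x_n,z_n)$ with $M-\Phi_{p_n}(x_n,z_n)>t_n\delta_n$.

This pair is a cut at $p_n$, and $\Phi_{\bar p}\ge M$ gives $\sigma(z_n)>\delta_n$. By Lemma 3.2, we may assume that the slopes $v_n$ converge weakly to some $v\in\partial E(\bar y)$. By (2), for every $p$,

$$G(p)\ge M-\Phi_p(x_n,z_n)\ge\sigma(z_n)\big(\bar c-t_n-c+\langle v_n,y-\bar y\rangle\big).$$

Letting $n\to\infty$ proves the claim. □

## 4. Primal Convergence Along One Run

### 4.1. The angle condition

The proof of [6, Proposition 5.2] compares the subgradient at $p_k$ with one at $\bar p$, using the Cauchy–Schwarz inequality. We keep this comparison, but expand $p_k-\bar p$ as the sum of the remaining steps. By Lemma 3.2, these steps have approximate subgradients of $E$ as slopes.

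**Theorem 4.1:** *Consider a run converging to $\bar p\in D_*$, with $\bar y\in\operatorname{int}(\operatorname{dom}E)$. Suppose that a real number $\rho$ satisfies $0<\rho\le\liminf_k\rho_k$ and*

$$\rho+\langle u,v\rangle>0\qquad\text{for all }u,v\in\partial E(\bar y). \tag{6}$$

*Then $\bar c=E(\bar y)>0$, $\bar p\in\operatorname{int}(\operatorname{dom}q)$, the sequence $\{(x_k,z_k)\}$ is bounded, and*

$$\frac{\rho+m}{\rho+L^2}\,\Delta\le\liminf_k\sigma(z_k)\le\limsup_k\sigma(z_k)\le\Delta<\infty. \tag{7}$$

*Moreover, the following statements are equivalent:*

(a) $\liminf_k\sigma(z_k)=0$;

(b) $\sigma(z_k)\to0$;

(c) *$q$ is differentiable at $\bar p$;*

(d) *$E$ is strongly exact at $\bar y$.*

*Each of them implies primal convergence.*

*Proof:* By (5), $E(y_k)\ge c_k$. Continuity gives $E(\bar y)\ge\bar c$, and hence $E(\bar y)=\bar c>c_0\ge0$. Put $u_k=z_k/\sigma(z_k)$ and $t_k=s_k\sigma(z_k)$. Then

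$$w_k:=y_k-\bar y=\sum_{j\ge k}t_ju_j,\qquad d_k:=\bar c-c_k=\sum_{j\ge k}\rho_jt_j. \tag{8}$$

Take $v$ from Lemma 3.3(b), and let $\lambda=\min\{\langle u,v\rangle:u\in\partial E(\bar y)\}$. The minimum is attained by weak compactness. Thus $\rho+\lambda>0$ and $m\le\lambda\le L^2$.

Fix $\eta\in(0,\rho)$ with $2\eta<\rho+\lambda$. By Lemma 3.2, for all large $j$,

$$\rho_j\ge\rho-\eta,\qquad\langle u_j,v\rangle\ge\lambda-\eta,\qquad\|u_j\|^2\le L^2+\eta.$$

The function $r\mapsto(r+\lambda-\eta)/(r+L^2+\eta)$ is increasing for $r>0$. Therefore, for these $j$,

$$\rho_j+\langle u_j,v\rangle\ge\kappa_\eta(\rho_j+L^2+\eta),\qquad\text{where }\kappa_\eta:=\frac{\rho+\lambda-2\eta}{\rho+L^2}>0.$$

Let $W_k=\sum_{j\ge k}t_j(\rho_j+L^2+\eta)$. This number is positive, and it is finite because $d_k<\infty$ and $\liminf_j\rho_j>0$. For large $k$, (8) yields

$$d_k+\langle v,w_k\rangle\ge\kappa_\eta W_k>0,\qquad d_k+\langle u_k,w_k\rangle\le W_k.$$

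Lemma 3.3(b) and (3) now give

$$\Delta\kappa_\eta W_k\le G(p_k)\le\sigma(z_k)\big(d_k+\langle u_k,w_k\rangle\big)\le\sigma(z_k)W_k.$$

Hence $\sigma(z_k)\ge\kappa_\eta\Delta$ for all large $k$. In particular, $\Delta$ is finite, and (a) forces $\Delta=0$. Letting $\eta\downarrow0$ gives the first inequality in (7).

By Lemma 3.3(a), $\bar p\in\operatorname{int}(\operatorname{dom}q)$. Proposition 3.1 then gives boundedness, the upper bound in (7), and the equivalence of (c), (d) and $\Delta=0$. By (7), $\Delta=0$ implies (b), which implies (a). Finally, (d) gives $A(\bar p)=P_*\times\{0\}$, so primal convergence follows from Proposition 3.1(a). □

**Remark 1:** If $E$ is continuously differentiable near $\bar y$, then $m=L^2$. In that case (6) holds for every $\rho>0$, and (7) says that $\sigma(z_k)\to\Delta$.

### 4.2. Removing the deflection

Under $(A_0)$, convergence of the run need not be assumed. The next lemma extends the strong convergence in [6, Theorem 5.1] to zero deflection and arbitrary stepsizes. The limit need not be a dual solution.

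**Lemma 4.2:** *Assume $(A_0)$ and $D_*\ne\emptyset$. Then every run with $\rho_k\ge1$ for all $k$ converges.*

*Proof:* Keep the notation $u_k,t_k$, so that $\|u_k\|\le1$. Since $\|y_{k+1}-y_k\|\le\rho_kt_k=c_{k+1}-c_k$, it suffices to bound $\{c_k\}$.

Fix $p^*\in D_*$. We may assume that $e_k:=c_k-c^*\ge e>0$ for all large $k$. By (5), $\langle u_k,y_k-y^*\rangle\ge e_k$. For large $k$ it follows that $Q_k:=\|y_k-y^*\|^2-e_k^2\ge0$ and

$$Q_{k+1}=Q_k-2t_k\langle u_k,y_k-y^*\rangle-2\rho_kt_ke_k+t_k^2(\|u_k\|^2-\rho_k^2)\le Q_k-2e\rho_kt_k.$$

Thus $\sum_k\rho_kt_k<\infty$. □

Call $\bar y$ a *ridge point* of $E$ if there is a unit vector $v$ with

$$E(y)\ge E(\bar y)+|\langle v,y-\bar y\rangle|\qquad\text{for all }y\in H.$$

Every ridge point minimizes $E$.

**Corollary 4.3:** *Assume $(A_0)$ and $D_*\neq\emptyset$. Let $\bar p$ be the limit of a run with $\rho_k\ge1$ for all $k$. Suppose that at least one of the following holds:*

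(i) $\liminf_k\rho_k>1$;

(ii) *$\bar y$ is not a ridge point of $E$;*

(iii) $c_0\ge\inf E$.

*Then $\sigma(z_k)\to0$ if and only if $\bar p\in D_*$ and $q$ is differentiable at $\bar p$. If $\bar p\in D_*$, the hypotheses of Theorem 4.1 hold for some $\rho\ge1$.*

*Proof:* If $\sigma(z_k)\to0$, then (3) and lower semicontinuity give $G(\bar p)=0$. Since $\operatorname{dom}E=H$, it remains to verify (6).

Subgradients of $E$ have norm at most one, so in case (i) any real $\rho\in(1,\liminf_k\rho_k]$ works. For $\rho=1$, condition (6) fails only if $\partial E(\bar y)$ contains two opposite unit vectors, that is, only if $\bar y$ is a ridge point. This settles (ii). In case (iii), (5) and continuity give $E(\bar y)\ge\bar c>c_0\ge\inf E$, so (ii) holds. □

**Remark 2:** Case (i) contains [6, Corollary 5.3], and shows that its boundedness, convergence and interiority hypotheses can be dropped. Cases (ii) and (iii) cover the classical subgradient method. Case (iii) holds for every starting point if $q(y,0)=M$ for some $y$.

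### 4.3. Optimality of the angle condition

**Theorem 4.4:** *Let $H=\mathbb R^n$ and let $\sigma$ be the Euclidean norm. Let $E$ be the penalty map of any problem with $D_*\ne\emptyset$, let $\bar c=E(\bar y)>0$, and let $\rho>0$. Then $L=1$. Moreover, there is a problem with the same penalty map and with $\Delta=1$ at $\bar p$, which has a run converging to $\bar p$ with $\rho_k\equiv\rho$ and*

$$\lim_k\sigma(z_k)=\kappa:=\frac{(\rho+m)_+}{\rho+1}.$$

*Hence, if (6) holds, the lower bound in (7) is attained. If (6) fails, this run has primal convergence, although $q$ is not differentiable at $\bar p$ and $E$ is not exact at $\bar y$.*

*Proof:* Let $E^*$ be the conjugate of $E$. For a unit vector $e$, put $\ell_e(y)=\langle y,e\rangle-E^*(e)\le E(y)$. Each affine function in the supremum in (4) is a minorant of $E$ with a unit slope $e$, and hence lies below $\ell_e$. Since $E^*$ is lower semicontinuous and the sphere is compact,

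$$E=\max\Big\{0,\max_{\|e\|=1}\ell_e\Big\}. \tag{9}$$

Thus $E$ has a unit subgradient wherever it is positive, and $L=1$.

The subdifferential of a finite convex function on $\mathbb R^n$ is the convex hull of the limits of nearby gradients [14, Theorem 25.6]. So $\partial E(\bar y)$ is the convex hull of a compact set of unit vectors. Consequently, $m=\langle u,v\rangle$ for some unit vectors $u,v\in\partial E(\bar y)$, and (6) fails exactly when $\kappa=0$.

Define $\psi(0)=0$ and, for $t>0$ and $\|e\|=1$,

$$\psi(te)=\begin{cases}tE^*(e)&\text{if }te\in\{v,\kappa u\},\\ tE^*(e)+t^2/2&\text{otherwise.}\end{cases}$$

Away from the origin, $\psi$ is lower semicontinuous, since it arises from a lower semicontinuous function by lowering at most two values. It is lower semicontinuous at the origin because $E^*\ge-E(0)$.

Consider the problem of minimizing $\psi(x)$ subject to $x=0$, with $f(x,z)=\psi(x)$ if $z=x$ and $f(x,z)=+\infty$ otherwise. The standing assumptions hold, $M=0$ and $P_*=\{0\}$. Maximizing over $t$ and using (9), we obtain

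$$G(y,c)=\max\Big\{\tfrac12(E(y)-c)_+^2,\ \ell_v(y)-c,\ \kappa(\ell_u(y)-c)\Big\}\qquad(c\ge0).$$

This vanishes exactly when $c\ge E(y)$, so the penalty map of the new problem is $E$. Also $\omega(t)=\max\{t^2/2,t\}$ and $(v,v)\in A(\bar p)$. Hence $\Delta=1$, $q$ is not differentiable at $\bar p$, and $E$ is not exact at $\bar y$.

Let $p(\tau)=(\bar y+\tau u,\bar c-\rho\tau)$ for small $\tau>0$. Since $u$ is a unit subgradient and $E$ is 1-Lipschitz, $E(\bar y+\tau u)=\bar c+\tau$. Therefore

$$G(p(\tau))=\max\Big\{\tfrac12(1+\rho)^2\tau^2,\ (\rho+m)\tau,\ \kappa(1+\rho)\tau\Big\}.$$

For small $\tau$, a minimizer of $\Phi_{p(\tau)}$ is thus given by $x=z=\kappa u$ if $\kappa>0$, and by $x=z=(1+\rho)\tau u$ if $\kappa=0$.

Take $\tau_k=2^{-k}\tau_0$ with $\tau_0$ small, $p_k=p(\tau_k)$, these minimizers, and $s_k=(\tau_k-\tau_{k+1})/\|z_k\|$. Then (1) holds with $\rho_k=\rho$, and $\|x_k\|=\|z_k\|\to\kappa$. □

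The next two examples show that neither assumption of [6] can simply be deleted. In both, we minimize $\psi(x)$ over $\mathbb R$ subject to $x=0$, with $f$ as in the preceding proof. In both, $\bar p=(0,1)\in D_*$ and $-1\in P_H(\bar p)$, so $q$ is not differentiable at $\bar p$.

**Example 4.5** Let $\sigma(z)=|z|$, $\psi(-1)=-1$, and $\psi(x)=x^2/2-|x|$ elsewhere. Then

$$G(y,c)=\max\{\tfrac12(1+|y|-c)_+^2,\ 1-y-c\},$$

and $0$ is a ridge point of $E(y)=1+|y|$. With $\tau_k=2^{-k-2}$, the points $p_k=(\tau_k,1-\tau_k-\tau_k^2)$ and $z_k=2\tau_k+\tau_k^2$ form a run with $z_k\to0$. Here $\rho_k=1+\tau_k+\tau_{k+1}$, so every deflection is positive.

**Example 4.6** Let $\sigma(z)=z^2$, $\psi=0$ on $[0,1]$, $\psi(-1)=-1$, and $\psi=+\infty$ elsewhere. Then $\operatorname{dom}E=(-\infty,0]$. Given $\beta>0$, take $y_0>0$ small and set

$$y_k=2^{-k}y_0,\qquad c_k=1-\beta y_k^2,\qquad z_k=\frac{y_k}{2c_k},\qquad s_k=c_k.$$

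Since $\Phi_{p_k}(-1,-1)=y_k-\beta y_k^2>0$, this is a run with $z_k\to0$ and $\rho_k=3\beta c_k\to3\beta$. So the equivalence can fail on the boundary of $\operatorname{dom}E$ with arbitrarily large limiting deflection.

### 4.4. Rates

We now use a uniform version of (6):

$$\rho+\inf\{\langle u,v\rangle:u,v\in\partial_\varepsilon E(\bar y)\}>0\qquad\text{for some }\varepsilon>0. \tag{10}$$

In finite dimensions, (10) is equivalent to (6), because the compact sets $\partial_\varepsilon E(\bar y)$ decrease to $\partial E(\bar y)$. It also holds under $(A_0)$ when $\rho>1$, which is the setting of [6].

**Theorem 4.7:** *Assume (10) and the hypotheses of Theorem 4.1, and let $d_k=\bar c-c_k$. There are $a,b>0$ such that, for all large $k$,*

$$\omega(ad_k)\le G(p_k)\le b\,d_k\,\sigma(z_k)\le\omega(2bd_k). \tag{11}$$

*For $\nu>0$, consider the statements:*

(a) *for some $\gamma>0$, $\Phi_{\bar p}(x,z)\ge M+\gamma\min\{\sigma(z),\sigma(z)^{1+1/\nu}\}$ on $\Omega$;*

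(b) *$M-q(p)=O(\|p-\bar p\|^{1+\nu})$ as $p\to\bar p$;*

(c) $\sigma(z_k)=O(d_k^\nu)$.

*Then (a) and (b) are equivalent and imply (c). If $\inf_kd_{k+1}/d_k>0$, all three are equivalent.*

*Proof:* Choose $\rho'\in(0,\rho)$ and $m'\in(-\rho',0]$ such that $\langle u,v\rangle\ge m'$ for all $u,v\in\partial_\varepsilon E(\bar y)$. Fix $\Lambda>L$, and put $a=1+m'/\rho'$ and $b=1+\Lambda^2/\rho'$.

Let $k$ be large, and let $(x,z)$ be a cut at $(\bar y,\bar c-ad_k)$ with slope $v$. By Lemma 3.2, $v$ and all $u_j$ with $j\ge k$ lie in $\partial_\varepsilon E(\bar y)$. Since $\rho_j\ge\rho'$, we have $\rho_j+m'\ge a\rho_j$. So (8) gives $d_k+\langle v,w_k\rangle\ge ad_k$, and (2) gives

$$\Phi_{p_k}(x,z)\le\Phi_{(\bar y,\bar c-ad_k)}(x,z).$$

Taking the infimum over these cuts proves the first inequality in (11).

Next, (8) gives $d_k+\Lambda\|w_k\|\le bd_k$, so the second inequality follows from (3). The third follows from (2) and Lemma 3.3(a):

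$$bd_k\sigma(z_k)\le G(y_k,c_k-bd_k)\le\omega(2bd_k).$$

By Lemma 3.3(a), statement (b) is equivalent to a bound $\omega(t)\le Bt^{1+\nu}$ on some interval $[0,t_0]$. Its equivalence with (a) is the usual duality between growth and smoothness (compare [1]), which we verify directly. Given the bound,

$$\Phi_{\bar p}(x,z)-M\ge t\sigma(z)-Bt^{1+\nu}\qquad(0\le t\le t_0).$$

The choice $t=\min\{t_0,(\sigma(z)/(2B))^{1/\nu}\}$ yields (a). Conversely, let (a) hold and $t\le\gamma$. Then $M-\Phi_{\bar p}(x,z)+t\sigma(z)$ can be positive only if $\sigma(z)<(t/\gamma)^\nu$. Hence $\omega(t)\le t(t/\gamma)^\nu$.

By (11), the bound on $\omega$ implies (c), and (c) implies $\omega(ad_k)=O(d_k^{1+\nu})$. If $\inf_kd_{k+1}/d_k>0$, the monotonicity of $\omega$ on the intervals $[ad_{k+1},ad_k]$ turns the latter estimate into $\omega(t)=O(t^{1+\nu})$. □

## 5. Primal Convergence Along All Runs

Examples 4.5 and 4.6 show that a particular run can fail to detect nondifferentiability at its limit. We now prove that some other run detects it. We assume:

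$(\mathbf A_1)$ For each $R>0$ there is $\mu>0$ such that $\sigma-\mu\|\cdot\|^2$ is weakly sequentially lower semicontinuous on $\{\|z\|\le R\}$.

In finite dimensions, $(A_1)$ holds for every augmenting function. In a Hilbert space, it holds for $\sigma=\phi(\|\cdot\|)$ if $\phi$ is continuous and, for each $R$, the function $\phi(t)-\mu t^2$ is nondecreasing on $[0,R]$ for some $\mu>0$. This covers $\|\cdot\|^r$ for $0<r\le2$, as well as all the examples listed in [6, Section 3.1].

Fix $\rho>0$ and $0<\underline\theta<\overline\theta<1$. Put

$$[z,z']:=\langle z,z'\rangle+\rho\sigma(z)\sigma(z'),\qquad N(z):=[z,z],\qquad g(z):=(z,-\rho\sigma(z)).$$

Note that $2[z,z']\le N(z)+N(z')$. For $\rho_k\equiv\rho$, the update (1) reads $p_{k+1}=p_k-s_kg(z_k)$.

**Definition 5.1:** A *Polyak run* is a run with $\rho_k\equiv\rho$ and

$$s_k=\theta_k\frac{M-q(p_k)}{N(z_k)},\qquad\theta_k\in[\underline\theta,\overline\theta].$$

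For $\rho=1$, this is an under-relaxed form of the classical rule of Polyak [13].

**Theorem 5.2:** *Assume $(A_1)$, and let $\bar p\in D_*\cap\operatorname{int}(\operatorname{dom}q)$. The following statements are equivalent:*

(a) *$q$ is differentiable at $\bar p$;*

(b) $P_H(\bar p)=\{0\}$;

(c) *every run converging to $\bar p$ satisfies $\sigma(z_k)\to0$;*

(d) *every Polyak run converging to $\bar p$ satisfies $\liminf_k\sigma(z_k)=0$.*

*Proof:* By Proposition 3.1, (a) and (b) are equivalent and imply (c). Clearly (c) implies (d). It remains to show that (d) fails if there is $(\bar x,\bar z)\in A(\bar p)$ with $\bar z\ne0$. We do so by constructing a run backwards from $\bar p$.

Take $U$ and $R$ from Lemma 2.2(c), with $U$ of radius $r\le\bar c/2$. For $p\in U$ we then have $q(p)=\inf_{\Omega_R}\Phi_p$ and $A(p)\subset\Omega_R$. Take $\mu$ from $(A_1)$. Fix $\theta\in(\underline\theta,\overline\theta)$, and choose $S>0$ with

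$$(1+\rho)RS\le r,\qquad 2S<\mu\bar c,\qquad4\rho RS\le\bar c. \tag{12}$$

Put $s_k=S\theta(1-\theta)^k$. Then $\sum_{j\ge k}s_j=s_k/\theta\le S$.

*Step 1: one backward step.* We use the device behind Toland's duality for differences of convex functions [16]. Given $p'\in U$ and $0<s\le S$, consider on $\Omega_R$ the function

$$\begin{aligned}\Psi(x,z)&:=\Phi_{p'}(x,z)-\tfrac s2N(z)\\&=f(x,z)-\langle y',z\rangle+\tfrac12\big(c'\sigma(z)-s\|z\|^2\big)+\tfrac12\big(c'\sigma(z)-s\rho\sigma(z)^2\big).\end{aligned}$$

The first parenthesis is weakly sequentially lower semicontinuous by $(A_1)$, because $s\le\mu c'$. So is the second, because $t\mapsto c't-s\rho t^2$ is nondecreasing on $[0,R]$ by (12). By Lemma 2.2(a), $\Psi$ therefore has a minimizer $(x,z)$ on $\Omega_R$.

Put $p=p'+sg(z)$. For every $(\xi,\zeta)\in\Omega_R$, (2) gives

$$\Phi_p(\xi,\zeta)=\Psi(\xi,\zeta)+\tfrac s2\big(N(\zeta)-2[z,\zeta]\big)\ge\Psi(x,z)-\tfrac s2N(z)=\Phi_p(x,z).$$

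Suppose that $p\in U$. Then $(x,z)\in A(p)$. Moreover, for every $(x',z')\in A(p')$,

$$q(p')-\tfrac s2N(z)\le\Psi(x,z)\le\Psi(x',z')=q(p')-\tfrac s2N(z').$$

Since $q(p)=\Psi(x,z)-\frac s2N(z)$, we conclude that

$$N(z)\ge N(z'),\qquad G(p)\ge G(p')+sN(z'). \tag{13}$$

*Step 2: finite backward sequences.* For each $n$, start from $p_n^n=\bar p$ and $(x_n^n,z_n^n)=(\bar x,\bar z)$. Apply Step 1 with $s=s_k$, for $k=n-1,\dots,0$. This produces

$$p_k^n=\bar p+\sum_{j=k}^{n-1}s_jg(z_j^n),\qquad(x_k^n,z_k^n)\in A(p_k^n),\qquad N(z_k^n)\ge N(\bar z).$$

All the points $p_k^n$ stay in $U$, by the first inequality in (12).

*Step 3: passage to the limit.* By Lemma 2.2(a) and a diagonal argument, there is a subsequence of indices $n$ along which, for every $k$,

$$(x_k^n,z_k^n)\rightharpoonup(x_k,z_k)\in\Omega_R,\qquad\sigma(z_k^n)\to r_k,\qquad\|z_k^n-z_k\|\to\chi_k.$$

Let $\chi=\sup_k\chi_k\le2R$. We claim that $\chi=0$. Define

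$$y_k=\bar y+\sum_{j\ge k}s_jz_j,\qquad c_k=\bar c-\rho\sum_{j\ge k}s_jr_j.$$

By dominated convergence, $c_k^n\to c_k\ge\bar c/2$ and $\limsup_n\|y_k^n-y_k\|\le S\chi$. The minimality of $(x_k^n,z_k^n)$ gives

$$c_k^n\big(\sigma(z_k^n)-\sigma(z_k)\big)\le f(x_k,z_k)-f(x_k^n,z_k^n)+\langle y_k,z_k^n-z_k\rangle+\langle y_k^n-y_k,z_k^n-z_k\rangle.$$

Taking upper limits, we get $c_k(r_k-\sigma(z_k))\le S\chi^2$. On the other hand, $\|z_k^n\|^2\to\|z_k\|^2+\chi_k^2$, so $(A_1)$ gives $r_k-\sigma(z_k)\ge\mu\chi_k^2$. Together,

$$\mu\chi_k^2\le r_k-\sigma(z_k)\le\frac{2S}{\bar c}\chi^2\qquad\text{for all }k.$$

Since $2S<\mu\bar c$, this forces $\chi=0$ and $r_k=\sigma(z_k)$.

Thus $p_k^n\to p_k\in U$ and $N(z_k^n)\to N(z_k)$. By lower semicontinuity and the continuity of $q$ on $U$,

$$\Phi_{p_k}(x_k,z_k)\le\lim_nq(p_k^n)=q(p_k).$$

So $(x_k,z_k)\in A(p_k)$. Also $p_{k+1}=p_k-s_kg(z_k)$, $p_k\to\bar p$, and $N(z_k)\ge N(\bar z)>0$. We have therefore constructed a run converging to $\bar p$. It satisfies $\liminf_k\sigma(z_k)>0$, since otherwise $N(z_k)$ would tend to zero along a subsequence.

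*Step 4: the stepsizes.* The inequalities (13) pass to the limit. Hence $N(z_k)$ decreases to some $N_\infty>0$, and $G(p_k)\ge G(p_{k+1})+s_kN_\infty$. Summing, and then using (3), we find

$$\frac{s_k}{\theta}N_\infty\le G(p_k)\le\sum_{j\ge k}s_j[z_j,z_k]\le\frac{s_k}\theta N(z_k).$$

Therefore $s_kN(z_k)/G(p_k)\to\theta$. After discarding finitely many initial terms, we have a Polyak run that violates (d). □

## 6. Constrained Problems

Consider the feasible problem

$$\min\psi(x)\quad\text{s.t.}\quad x\in K,\ h(x)\in C, \tag{14}$$

where $\psi:X\to\mathbb R$ is w-lsc, $h:X\to H$ is weak-to-weak continuous, $K$ is weakly compact, and $C$ is weakly closed. Set $f(x,z)=\psi(x)$ if $x\in K$ and $h(x)-z\in C$, and $f(x,z)=+\infty$ otherwise. The standing assumptions on $f$ hold. For equality constraints, $C=\{0\}$ and $z_k=h(x_k)$.

The following result contains [6, Theorem 6.1].

**Theorem 6.1:** *Consider a run for problem (14) that satisfies the hypotheses of Theorem 4.1. Assume either that $C=\{0\}$, or that $(A_0)$ holds and $\|\bar y\|<\bar c$. The following statements are equivalent:*

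(a) *$q$ is differentiable at $\bar p$;*

(b) *$E$ is exact at $\bar y$;*

(c) $z_k\to0$;

(d) *the run has primal convergence;*

(e) *some weak subsequential limit of $\{x_k\}$ lies in $P_*$.*

*Proof:* By Theorem 4.1, (a) implies (b) and (c). By Proposition 3.1(a), each of (b) and (c) implies (d). Reflexivity shows that (d) implies (e).

Assume (e). By Proposition 3.1(a), along a subsequence we have $(x_k,z_k)\rightharpoonup(x,z)\in A(\bar p)$, with $x\in P_*$ and $\sigma(z_k)\to\sigma(z)$. If $C=\{0\}$, then $z=h(x)=0$. In the other case,

$$M=\Phi_{\bar p}(x,z)\ge M+(\bar c-\|\bar y\|)\|z\|,$$

and again $z=0$. Thus $\liminf_k\sigma(z_k)=0$, and Theorem 4.1 gives (a). □

**Remark 3:** If $(A_0)$ holds and $\rho_k\ge1$, then $c_k-\|y_k\|$ is nondecreasing. So $\|\bar y\|<\bar c$ whenever $\|y_0\|<c_0$.

Our last result characterizes the equality constrained problems on which Polyak runs succeed from every starting point.

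**Theorem 6.2:** *Consider problem (14) with $C=\{0\}$ and $D_*\neq\emptyset$, and fix $\rho,\underline\theta,\overline\theta$ as in Section 5. Assume either that $\dim H<\infty$, or that $(A_0)$ and $(A_1)$ hold and $\rho\ge1$. The following statements are equivalent:*

(a) *every Polyak run has primal convergence;*

(b) *$q$ is differentiable at every $(y,c)\in D_*$ with $c>0$;*

(c) *$E$ is exact at every $y$ with $0<E(y)<\infty$.*

*If they fail, some Polyak run converges to a dual solution while no weak subsequential limit of $\{x_k\}$ is feasible.*

*Proof:* The function $q$ is finite on $H\times\mathbb R_+$, because $\psi$ is bounded below on $K$ and $h(K)$ is bounded. So Proposition 3.1 applies at every dual solution with $c>0$. If $c>E(y)$, then (2) gives $P_H(y,c)=\{0\}$. If $c=E(y)$, exactness and strong exactness coincide, since $z=h(x)$ on $\Omega$. Hence (b) and (c) are equivalent.

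Suppose that (b) fails at $\bar p$. Theorem 5.2 provides a Polyak run converging to $\bar p$ with $\liminf_k\sigma(z_k)>0$. By Proposition 3.1(a), every weak subsequential limit $x$ of $\{x_k\}$ has $\sigma(h(x))>0$. This proves the last assertion and shows that (a) implies (b).

Now assume (b) and take a Polyak run. We use Polyak's argument [13] in the norm $|p|_\rho^2=\|y\|^2+c^2/\rho$. For $p^*\in D_*$, (3) gives

$$|p_{k+1}-p^*|_\rho^2\le|p_k-p^*|_\rho^2-\theta_k(2-\theta_k)\frac{G(p_k)^2}{N(z_k)}. \tag{15}$$

So $\{p_k\}$ is bounded. The sequence $\{N(z_k)\}$ is also bounded, since $z_k\in h(K)$ and

$$c_1\sigma(z_k)\le M-\min_K\psi+\|y_k\|\|z_k\|\qquad(k\ge1).$$

Hence $G(p_k)\to0$, and every strong subsequential limit of $\{p_k\}$ lies in $D_*$.

If $\dim H<\infty$, such a limit exists, and (15) shows that the whole run converges to it. In the other case, the run converges by Lemma 4.2. Its limit is a dual solution with $\bar c>0$, so (b) and Proposition 3.1 give primal convergence. □

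## 7. Final Remarks

At multipliers interior to $\operatorname{dom}E$, the deflection needed for the equivalence of [6] is governed by the inner products between subgradients of $E$. Under $(A_0)$, no deflection is needed away from ridge points. Under $(A_1)$, and at dual solutions interior to $\operatorname{dom}q$, neither deflection nor $(A_0)$ is needed once all runs with a given limit are considered together.

The optimality in Theorem 4.4 is proved for the Euclidean sharp Lagrangian in finite dimensions. It concerns the class of problems with a given penalty map, so an individual problem may satisfy the equivalence even when (6) fails. We do not know whether $(A_1)$ can be removed from Theorem 5.2 in infinite dimensions.
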